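\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dK}{d_{\mathrm{K}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Entropic Central Limit Theorems for Stochastic Gradient Descent Quantile Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
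\maketitle

\begin{abstract}
This paper determines when, and how fast, the stochastic gradient descent (SGD) quantile estimator with constant learning rate $\eta$ becomes Gaussian. Wei, Li, Chen and Wu proved that its standardized stationary distribution converges weakly to a normal law if the quantile level is rational and the density is $C^2$ and positive near the quantile. We show that, at every level, this convergence holds if and only if the distribution function has a positive derivative at the quantile. It then also holds in relative entropy, the Gaussian being discretized when the chain lives on a lattice. Under a second-order condition at that one point, the relative entropy is $\kappa\eta+o(\eta)$ and the Kolmogorov distance is of exact order $\sqrt\eta$, and we compute both constants. The same rates hold for the $n$-th iterate from any initial point once $n$ exceeds a multiple of $\eta^{-1}\log(1/\eta)$. We also classify the stationary distributions for an arbitrary data distribution, which proves the conjecture of those authors on irrational levels. The entropy bound extends to the joint estimation of several quantiles, with smoothness required only of the marginals.
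\end{abstract}

\begin{IEEEkeywords}
stochastic gradient descent, quantile estimation, relative entropy, Berry--Esseen bound, stationary distribution
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} data arrive as a stream, an estimator has to be updated without revisiting old observations. Stochastic gradient descent (SGD) \cite{RM} does this with constant memory. If the learning rate $\eta$ is held fixed, the iterates keep fluctuating around the target, and inference rests on the distribution of these fluctuations. For smooth and strongly convex objectives they are of size $\sqrt\eta$ and asymptotically Gaussian \cite{Pflug,CMM}.

Quantile estimation is the basic example outside that theory, since its update is a discontinuous function of the current iterate. Wei, Li, Chen and Wu \cite{WLCW} observed that at a rational level the iterates form a Markov chain on a lattice. Assuming a density that is $C^2$ and positive near the quantile, they proved a central limit theorem (CLT) for its stationary distribution as $\eta\to0$. They left open the rate of convergence, and they stated the existence of a stationary distribution at irrational levels as part of a conjecture.

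The strongest later result that we know is due to Wei, Li, Wang and Wu \cite{WLWW}. It covers linear quantile regression at every level, for a bounded density that is Lipschitz at the quantile. It couples the standardized $n$-th iterate with a Gaussian vector, with an error bound containing the term $\eta^{1/4}$. This is a finite-time argument, and it bypasses the question of stationarity. Here we find the weakest possible assumption and the exact rate for quantile estimation, and we measure the error in a much stronger sense.

\subsection{Our Contributions}

Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$. Fix $\tau\in(0,1)$ and put $\theta^*=\inf\{x:F(x)\ge\tau\}$. The estimator and its standardized error are
\begin{equation}\label{sgd}
\theta_{n+1}=\theta_n+\eta\big(\tau-\ind\{X_{n+1}\le\theta_n\}\big),\qquad Z_n=\frac{\theta_n-\theta^*}{\sqrt\eta}.
\end{equation}
If $\theta_\infty$ has a stationary distribution of \eqref{sgd} and $0<f<\infty$, we prove that
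\[
\frac{\theta_\infty-\theta^*}{\sqrt\eta}\xrightarrow[\eta\to0]{\mathcal D}\N\Big(0,\frac{\tau(1-\tau)}{2f}\Big)
\quad\Longleftrightarrow\quad F'(\theta^*)\text{ exists and equals }f.
\]
The results fall into three groups. \textbf{(a)} For all $F$, $\tau$ and $\eta$ we describe every stationary distribution, and we prove Conjecture~1 of \cite{WLCW} (Proposition~\ref{stat}). \textbf{(b)} We prove the equivalence above, and show that the same condition gives convergence in relative entropy, with a finite-sample bound (Theorems~\ref{main} and~\ref{iff}). If $F$ is linear at $\theta^*$ up to a quadratic error, as it is under the assumptions of either \cite{WLCW} or \cite{WLWW}, the error is $\mathcal O(\eta)$ in relative entropy and $\mathcal O(\sqrt\eta)$ in total variation and Kolmogorov distance. \textbf{(c)} We compute the leading constants for these three distances, and the first-order length of the burn-in period (Theorem~\ref{exact} and Proposition~\ref{burn}). Section~\ref{sec:inf} treats confidence intervals, and Section~\ref{sec:key} proves the main lemma. The other proofs and the joint CLT are in the appendices.

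\subsection{Related Works}

\noindent\textbf{Asymptotics of SGD.} Constant learning-rate SGD is studied as a Markov chain in \cite{Pflug,DDB,CMM}. Wasserstein bounds for its Gaussian approximation, under smoothness or contraction conditions, appear in \cite{Wang,Haque}, and sharp rates in \cite{ZX,Seo}. A Wasserstein bound does not control total variation or relative entropy. Non-Gaussian limits at flat minima are obtained in \cite{ZMM}.

\noindent\textbf{Quantile estimation.} Moment bounds for quantile SGD are proved in \cite{ZHCX}, and a bias expansion for decreasing learning rates in \cite{LLW}. The same recursion is used in adaptive conformal inference, where the stationary analysis of \cite{Zaffran} also assumes a rational level. Theorem~\ref{iff} is an analogue for SGD of Smirnov's description of the normal domain of attraction of sample quantiles \cite{Smirnov}.

\noindent\textbf{Strong forms of the CLT.} For independent sums, convergence in relative entropy is due to Barron \cite{Barron}, its exact rate to Bobkov, Chistyakov and G\"otze \cite{BCG}, and a lattice version to Gavalakis and Kontoyiannis \cite{GK}. For Markov population processes on $\Z^d$ with smooth rates, Stein's method gives total variation approximations of the equilibrium \cite{SB,BLX}. In our problem the transition probabilities may be discontinuous, and the lattice moves at every step.

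\noindent\textbf{Methods.} We follow the relative entropy method of Yau \cite{Yau}, in which one tracks the entropy relative to an approximately invariant measure. As in the analysis of the Langevin algorithm in \cite{VW}, a logarithmic Sobolev inequality turns this into a one-step contraction. Proposition~\ref{stat} uses monotone coupling from the past \cite{PW} and the weighted metric of \cite{HM}.

\subsection{Notation}

We write $D(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ and $\dTV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The Kolmogorov distance $\dK$ is the same supremum over half-lines. The law of $Y$ is $\law(Y)$, and $\Phi$ is the standard normal distribution function. Throughout,
\[
\eps=\sqrt\eta,\qquad v=\tau(1-\tau),\qquad b(x)=F(\theta^*+x)-\tau .
\]
The initial point $\theta_0$ is deterministic unless stated otherwise. Positive constants $c,C$ may change from line to line. They, and the threshold meant by ``small $\eta$'', may depend on the data distribution, the level and other fixed parameters, but not on $\eta$, $n$ or $\theta_0$. The exception is Proposition~\ref{stat} and its proof, where $\eta$ is fixed.

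\section{SGD Quantile Estimators as a Markov Chain over a Rotation}

Let $P$ be the transition kernel of \eqref{sgd}. The two possible moves, $\eta\tau$ and $\eta\tau-\eta$, agree modulo $\eta$. Call $[x]=x+\eta\Z$ the \emph{phase} of $x$. A phase is both a point of the circle $\R/\eta\Z$ and a lattice in $\R$. Whatever the data, $\theta_n$ lies in
\[
L_n=[\theta_0+n\eta\tau].
\]
Thus the phase performs a deterministic rotation. The next result says that the chain forgets everything else about its initial point.

\begin{proposition}[Stationary distributions]\label{stat}
Let $F$, $\tau\in(0,1)$ and $\eta>0$ be arbitrary. There is a measurable family of probability measures $\pi_u$, one on each phase $u$, with $\pi_uP=\pi_{u+\eta\tau}$ and
\begin{equation}\label{forget}
\dTV\big(P^n(x,\cdot),\pi_{[x+n\eta\tau]}\big)\le Ce^{C|x-\theta^*|}e^{-cn},\qquad x\in\R,\ n\ge0.
\end{equation}
The stationary distributions are exactly the mixtures $\int\pi_u\,\nu(du)$ in which $\nu$ is invariant under $u\mapsto u+\eta\tau$. Moreover:
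\begin{enumerate}
\item[(a)] If $\tau=p/q$ in lowest terms, each lattice $x+(\eta/q)\Z$ carries exactly one stationary distribution.
\item[(b)] If $\tau$ is irrational, there is exactly one stationary distribution on $\R$. It has the density $x\mapsto\pi_{[x]}(\{x\})/\eta$.
\item[(c)] Let $\tau_j\to\tau$ with $\tau$ irrational, and choose any stationary distribution at each level $\tau_j$. Their distribution functions converge uniformly to that of the law in (b).
\end{enumerate}
\end{proposition}

Part (a) is in \cite{WLCW}. Parts (b) and (c) prove Conjecture~1 of that paper, without its assumption that $F$ has full support.

\begin{remark}[Initialization]
From a fixed $\theta_0$ the iterates never converge in distribution, because their phase does not converge. If $\theta_0$ is uniform on an interval of length $\eta$, then \eqref{forget} gives geometric convergence in total variation to the stationary distribution with uniform phase.
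\end{remark}

From now on $\Lambda$ is the closure of $\theta_0+\eta(\Z+\tau\Z)$, and $\Pi_\eta$ is the unique stationary distribution on $\Lambda$. Thus $\Lambda=\theta_0+(\eta/q)\Z$ if $\tau=p/q$, and $\Lambda=\R$ if $\tau$ is irrational.

\section{Theoretical Results}

\begin{assumption}[One derivative at one point]\label{A1}
$F$ is differentiable at $\theta^*$, and $f=F'(\theta^*)>0$.
\end{assumption}

This forces $F(\theta^*)=\tau$. It does not require a density, and $F$ may have atoms in every neighborhood of $\theta^*$. Put $\sigma^2=v/(2f)$ and
\[
\rho(x)=b(x)-fx,\qquad \omega(\eta)=\sup_{x\in\R}\frac{\sqrt\eta\,|\rho(x)|}{\eta+x^2}.
\]
Since $|\rho(x)|\le C|x|$ on $\R$ and $\rho(x)=o(|x|)$ at $0$, we have $\omega(\eta)\to0$. If $\rho(x)=\mathcal O(|x|^{1+\beta})$ at $0$ for some $0<\beta\le1$, then $\omega(\eta)\le C\eta^{\beta/2}$.

A lattice law has infinite entropy relative to a continuous one, so we place the Gaussian on the set where the chain lives. Let $\N_\R=\N(\theta^*,\eta\sigma^2)$. For a lattice $L$, let $\N_L$ be the probability measure on $L$ whose masses are proportional to the density of $\N_\R$.

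We begin with a moment bound. It removes the negative power of $\eta$ from the bound on the moment generating function in \cite{WLCW}.

\begin{lemma}[Exponential moment]\label{mgf}
Suppose Assumption~\ref{A1} holds, and fix $\delta\in(0,1)$. There is $C_0$ such that $\E\cosh Z_n\le C$ for all small $\eta$, all $\theta_0$ and all
\[
n\ge n_0:=\Big\lceil\frac{(1+\delta)\log(1/\eta)}{2f\eta}+\frac{C_0|\theta_0-\theta^*|}{\eta}\Big\rceil.
\]
\end{lemma}

\begin{theorem}[Entropic CLT]\label{main}
Let $\tau\in(0,1)$ be arbitrary and suppose Assumption~\ref{A1} holds. For all small $\eta$ and all $\theta_0$,
\begin{equation}\label{KLstat}
D(\Pi_\eta\,\|\,\N_\Lambda)\le C\big(\eta+\omega(\eta)^2\big),
\end{equation}
and for all $n\ge n_0$,
\begin{equation}\label{KLn}
D\big(\law(\theta_n)\,\|\,\N_{L_n}\big)\le C\big(\eta+\omega(\eta)^2\big)+C\log(1/\eta)\,e^{-c\eta(n-n_0)}.
\end{equation}
\end{theorem}

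Let $n_1=C_1\eta^{-1}\{\log(1/\eta)+|\theta_0-\theta^*|\}$, where $C_1$ is a sufficiently large constant. For $n\ge n_1$ the last term of \eqref{KLn} is at most $\eta^2$.

\begin{corollary}[Total variation and Berry--Esseen bounds]\label{BE}
Under Assumption~\ref{A1}, for small $\eta$,
\[
\dTV(\Pi_\eta,\N_\Lambda)+\dK(\Pi_\eta,\N_\R)\le C\big(\sqrt\eta+\omega(\eta)\big).
\]
For $n\ge n_1$ the same holds with $\law(\theta_n)$ and $L_n$ in place of $\Pi_\eta$ and $\Lambda$.
\end{corollary}

\begin{remark}[Rates]\label{rates}
If $\rho(x)=\mathcal O(|x|^{1+\beta})$ with $0<\beta\le1$, the bound \eqref{KLstat} is $\mathcal O(\eta^\beta)$. This order is attained when $\rho(x)=|x|^{1+\beta}$ near $0$; see Appendix~\ref{app:main}. For $\beta=1$, a fixed $\theta_0$ and $\eta=K\log n/n$ with $K$ large, Corollary~\ref{BE} gives the rate $\sqrt{\log n/n}$.
\end{remark}

Assumption~\ref{A1} cannot be weakened, even if only weak convergence is wanted.

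\begin{theorem}[Necessary and sufficient condition]\label{iff}
Let $F$, $\tau\in(0,1)$ and $\sigma>0$ be arbitrary. For each $\eta>0$, let $\theta_\infty$ follow any stationary distribution of \eqref{sgd}. Then $(\theta_\infty-\theta^*)/\sqrt\eta$ converges weakly to $\N(0,\sigma^2)$ as $\eta\to0$ if and only if Assumption~\ref{A1} holds with $f=v/(2\sigma^2)$.
\end{theorem}

One more term in the expansion of $F$ determines the leading error.

\begin{assumption}[Second-order expansion]\label{A2}
There are numbers $f>0$ and $f'$ such that $b(x)=fx+f'x^2/2+o(x^2)$ as $x\to0$.
\end{assumption}

This is still weaker than the assumption of \cite{WLCW}. Put $\lambda=3vf'/(2f^2)$ and
\[
Q_3(t)=\frac{(1-2\tau)(t^3-3t)-\lambda t^3}{18},\qquad
Q_2(t)=\frac{\lambda(t^2+2)-(1-2\tau)(t^2-1)}{18},
\]
so that $(Q_2\Phi')'=Q_3\Phi'$.

\begin{theorem}[Exact rates]\label{exact}
Suppose Assumption~\ref{A2} holds. Let $q$ be the denominator of $\tau$ in lowest terms, with $1/q=0$ if $\tau$ is irrational. As $\eta\to0$, uniformly in $\theta_0$,
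\begin{align}
\frac{D(\Pi_\eta\|\N_\Lambda)}{\eta}&\to\kappa:=\frac{2(1-2\tau-\lambda)^2+3\lambda^2}{216\,\sigma^2},\label{exKL}\\
\frac{\dTV(\Pi_\eta,\N_\Lambda)}{\sqrt\eta}&\to\frac1{2\sigma}\int|Q_3|\,d\Phi,\label{exTV}\\
\frac{\dK(\Pi_\eta,\N_\R)}{\sqrt\eta}&\to\frac1\sigma\sup_{t\in\R}\Phi'(t)\Big(|Q_2(t)|+\frac1{2q}\Big).\label{exK}
\end{align}
The same limits hold uniformly in $n\ge n_1$ with $\law(\theta_n)$, $L_n$ and $1$ in place of $\Pi_\eta$, $\Lambda$ and $q$.
\end{theorem}

\begin{remark}[Role of the level]
The limits in \eqref{exKL} and \eqref{exTV} vanish only if $\tau=1/2$ and $f'=0$. The limit in \eqref{exK} never vanishes, so the Berry--Esseen rate is exactly $\sqrt\eta$ at every level. The arithmetic of $\tau$ enters these limits only through $1/(2q)$.
\end{remark}

Finally, we locate the time at which the Gaussian approximation becomes valid.

\begin{proposition}[Burn-in]\label{burn}
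Suppose Assumption~\ref{A1} holds. Fix $\theta_0\ne\theta^*$ and $\delta\in(0,1)$, and put $n_*=\log(1/\eta)/(2f\eta)$. As $\eta\to0$, the distance $\dTV(\law(\theta_n),\N_{L_n})$ tends to $0$ if $n\ge(1+\delta)n_*$, and to $1$ if $n\le(1-\delta)n_*$.
\end{proposition}

\section{Online Inference}\label{sec:inf}

The lattice term in \eqref{exK} is as large as the skewness and bias terms. As for sums of lattice variables, it can be removed by adding uniform noise. Let $\zeta$ be uniform on $[-1/2,1/2]$ and independent of the data. Let $\hat f>0$ be any estimator of $f$, such as the recursive kernel estimator of \cite{WLCW}, and define
\[
\mathrm{CI}=\Big\{x:\ |\theta_n+\eta\zeta-x|\le\Phi^{-1}(1-\alpha/2)\sqrt{v\eta/(2\hat f)}\Big\}.
\]

\begin{corollary}[Coverage]\label{cover}
For small $\eta$, $n\ge n_1$ and $0<s<1/2$,
\[
\big|\P(\theta^*\in\mathrm{CI})-(1-\alpha)\big|\le r(\eta)+Cs+\P\big(|\hat f/f-1|>s\big),
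\]
where $r(\eta)=C(\sqrt\eta+\omega(\eta))$ under Assumption~\ref{A1}, and $r(\eta)=o(\sqrt\eta)$ under Assumption~\ref{A2}.
\end{corollary}

\section{Proof of the Entropy Contraction}\label{sec:key}

Theorems~\ref{main} and~\ref{exact} come from one lemma, applied to two reference densities. We prove it in dimension $d$, so that it also gives the joint CLT of Appendix~\ref{app:joint}.

Let each observation be a vector $(X^{(1)},\ldots,X^{(d)})$, and run \eqref{sgd} in coordinate $i$ at level $\tau_i$. Suppose that the $i$-th marginal satisfies Assumption~\ref{A1}, with $\theta_i^*,f_i,b_i,\rho_i$ defined as before. For $z\in\R^d$ and $l\in\{0,1\}^d$ put
\[
I_i(z)=\ind\{X^{(i)}\le\theta_i^*+\eps z_i\},\qquad p_l(z)=\P(I(z)=l).
\]
The chain $Z_n$ moves from $z$ to $z+\eps(\tau-l)$ with probability $p_l(z)$. Here and in Appendices~\ref{app:main} and~\ref{app:exact}, all laws and the kernel $P$ are on this standardized scale, so a phase is a coset of $\eps\Z^d$. Let $S=\{l:p_l(0)>0\}$. We assume that
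\begin{equation}\label{gen}
\{l-l':l,l'\in S\}\ \text{generates the group }\Z^d.
\end{equation}
This is automatic for $d=1$. It makes $\Sigma=\operatorname{Cov}I(0)$ positive definite. With $\Psi=\operatorname{diag}(f_i)$, the matrix $V=\int_0^\infty e^{-t\Psi}\Sigma e^{-t\Psi}dt$ is then positive definite too, and $V_{ij}=\Sigma_{ij}/(f_i+f_j)$. Let $\varphi$ be the density of $\N(0,V)$, and define
\[
Tw(z)=\sum_lp_l(z+\eps l)\,w(z+\eps l),\qquad
\Delta_iw(z)=w(z+\eps e_i)-w(z),\qquad
W(z)=e^{|z|/(8d)}.
\]
For a mass function $\mu$ we have $(\mu P)(z+\eps\tau)=T\mu(z)$. We often use two facts. First, $\varphi(z')\le Ce^{C\eps|z|}\varphi(z)$ when $|z'-z|=\mathcal O(\eps)$. Second, for small $\eta$, any fixed polynomial times $e^{C\eps|z|}$ is $\mathcal O(W)$.

Call a family of functions $g=g_\eta$ on $\R^d$ \emph{approximately invariant with error} $a=a(\eta)\in(0,1]$ if, for small $\eta$:
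\begin{enumerate}
\item[(G1)] $\varphi/2\le g\le2\varphi$;
\item[(G2)] $|\eps^d\sum_{z\in L}g(z)-1|\le C\eta^3$ for every coset $L$ of $\eps\Z^d$;
\item[(G3)] $Tg(z)-g(z+\eps\tau)=J_0(z)+\sum_{i=1}^d\Delta_iJ_i(z)$, where $|J_0|\le Ca\eps^2\varphi W$ and $|J_i|\le Ca\eps\varphi W$ for $i\ge1$.
\end{enumerate}
No regularity is asked of $J_1,\ldots,J_d$. This is what allows $F$ to be rough away from $\theta^*$. For a probability mass function $\mu$ on a coset $L$, put
\[
\gamma=\eps^dg,\qquad h=\mu/\gamma,\qquad H(\mu)=\sum_L\gamma\,\chi(h),\qquad \chi(t)=t\log t-t+1\ge0.
\]

\begin{lemma}[Entropy contraction]\label{key}
Let $g$ be approximately invariant with error $a$, and fix $K$. For small $\eta$, every such $\mu$ with $\sum\mu W^8\le K$ satisfies $H(\mu)\le C\log(1/\eta)$ and
\begin{gather}
\sum_L|\mu-\gamma|\,W^2\le C\sqrt{H(\mu)},\label{weighted}\\
H(\mu P)\le(1-c\eta)H(\mu)+C\eta(a^2+\eta^2).\label{contract}
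\end{gather}
The constants do not depend on $L$ or $\mu$.
\end{lemma}

\begin{proof}
\textbf{Step 1: preliminary bounds.} Sums run over $L$ unless indicated. Since $|p_l(z)-p_l(0)|\le\sum_i|b_i(\eps z_i)|\le C\eps|z|$, we can fix $r>0$ such that $p_l(z)\ge c$ for $l\in S$ and $|z|_\infty\le2r/\eps$. Let
\[
\B=\{z\in L:|z|_\infty\le r/\eps\},\qquad N(z)=z+\eps\{-1,0,1\}^d.
\]
For $z\in\B$ and $|z'-z|=\mathcal O(\eps)$, the ratio $\gamma(z')/\gamma(z)$ lies between two positive constants. Outside $\B$ we have $W\ge e^{c/\eps}$. Define
\[
h^*(z)=\max_{N(z)}h,\qquad \osc(z)=\max_{N(z)}\sqrt h-\min_{N(z)}\sqrt h,\qquad \En=\sum_\B\gamma\osc^2.
\]
Moving $\gamma$ to a neighboring point costs at most a factor $CW$. Hence
\begin{equation}\label{hstar}
\sum\gamma h^*W^7\le C\sum\mu W^8\le C,\qquad\text{and also}\qquad\sum\gamma W^8\le C.
\end{equation}
As $\mu\le1$, we have $\gamma\chi(h)\le C\mu\{\log(1/\eta)+|z|^2\}+\gamma$. Therefore $H(\mu)\le C\log(1/\eta)$ and
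\begin{equation}\label{outside}
\sum_{L\setminus\B}\gamma\chi(h)\le C\eta^3.
\end{equation}
Next, $\chi(t)-(\sqrt t-1)^2=2\sqrt t\,\chi(\sqrt t)\ge0$. The Cauchy--Schwarz inequality applied to $|h-1|=|\sqrt h-1|(\sqrt h+1)$ now gives \eqref{weighted}.

\textbf{Step 2: entropy dissipation.} Put $\tilde\gamma(z)=\gamma(z+\eps\tau)$ and $R=T\gamma-\tilde\gamma$. Because $I(z+\eps I(z))=I(z)$, we have $\sum_lp_l(z+\eps l)\ge1$. So $T\gamma>0$ and $|\log(T\gamma/\tilde\gamma)|\le C(1+|z|)$. Together with Step~1, this makes all the sums below absolutely convergent. Define
\[
\alpha_z(l)=\frac{p_l(z+\eps l)\gamma(z+\eps l)}{T\gamma(z)},\qquad
\bar h(z)=\sum_l\alpha_z(l)h(z+\eps l)=\frac{T\mu(z)}{T\gamma(z)}.
\]
Let $Y_z$ be the random variable $h(z+\eps l)$ with $l\sim\alpha_z$, and write $\Ent Y=\E[Y\log Y]-\E Y\log\E Y$. Since $\sum Tw=\sum w$,
\[
H(\mu P)-H(\mu)=-\sum T\gamma\,\Ent Y_z+\sum T\mu\log\Big(1+\frac R{\tilde\gamma}\Big)-\sum R.
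\]
Using $\log(1+x)\le x$ and $T\mu=\bar h(\tilde\gamma+R)$, we get
\begin{equation}\label{balance}
H(\mu P)-H(\mu)\le-\sum T\gamma\,\Ent Y_z+\sum(\bar h-1)R+\sum\bar h\,\frac{R^2}{\tilde\gamma}.
\end{equation}

For $Y\ge0$ we have $\Ent Y\ge\operatorname{Var}\sqrt Y$. Indeed, we may take $\E Y=1$, and then $\E[Y\log Y]\ge2(1-\E\sqrt Y)\ge1-(\E\sqrt Y)^2$. So for $|z|_\infty\le2r/\eps$ and $l,l'\in S$,
\[
T\gamma(z)\Ent Y_z\ge c\,\gamma(z)\Big(\sqrt{h(z+\eps l)}-\sqrt{h(z+\eps l')}\Big)^2.
\]
By \eqref{gen}, each point of $N(z)$ is joined to $z$ by a path of bounded length with steps $\eps(l-l')$, $l,l'\in S$. As $z$ ranges over $\B$, each step is used a bounded number of times. The Cauchy--Schwarz inequality along these paths gives
\begin{equation}\label{diss}
\sum T\gamma\,\Ent Y_z\ge c\,\En.
\end{equation}

\textbf{Step 3: a logarithmic Sobolev inequality.} We use the following form of the Bakry--\'Emery criterion \cite{BE,BL}. If $\nu$ is $\N(0,V)$ conditioned on a convex set with nonempty interior, then for smooth $w$ with $t=\int w^2d\nu\in(0,\infty)$,
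\[
\int t\,\chi(w^2/t)\,d\nu\le2\|V\|\int|\nabla w|^2d\nu.
\]
Take for the convex set the union of the cubes of side $\eps$ centered at the points of $\B$, which is a box. Extend $\sqrt h$ to $\R^d$ as a constant on the cube of side $\eps$ around each point of $L$. Let $w$ be its convolution with a fixed mollifier, rescaled to have support in $[-\eps/4,\eps/4]^d$. On the cube around $z$ we have $|\nabla w|\le C\osc(z)/\eps$. On the concentric cube of side $\eps/2$ we have $w^2=h(z)$. As in the comparison argument of \cite{HS}, the positivity of $\chi$ lets us keep only these smaller cubes on the left. Thus, for some $t>0$,
\[
\frac{C\En}{\eta}\ge\sum_\B\gamma\,t\chi(h/t)=\sum_\B\gamma\chi(h)-\mu(\B)\log t+\gamma(\B)(t-1).
\]
The minimum over $t$ of the last two terms is $-\gamma(\B)\chi(\mu(\B)/\gamma(\B))$. It is at least $-C\eta^3$, since both $\mu(\B)$ and $\gamma(\B)$ equal $1+\mathcal O(\eta^3)$. With \eqref{outside},
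\begin{equation}\label{lsi}
H(\mu)\le C\En/\eta+C\eta^3.
\end{equation}

\textbf{Step 4: the error terms.} By (G1) and (G3), $|R|\le Ca\eps\gamma W^2$ and $\gamma/\tilde\gamma\le CW$. So \eqref{hstar} gives $\sum\bar hR^2/\tilde\gamma\le Ca^2\eta$. Since $|\bar h(z)-1|\le\sum_{N(z)}|h-1|$, inequality \eqref{weighted} gives
\[
\eps^d\sum|\bar h-1|\,|J_0|\le Ca\eta\sum\gamma|h-1|W^2\le Ca\eta\sqrt{H(\mu)}.
\]
For $i\ge1$ we sum by parts:
\[
\eps^d\sum(\bar h-1)\Delta_iJ_i=\eps^d\sum_zJ_i(z)\{\bar h(z-\eps e_i)-\bar h(z)\}.
\]
Both values of $\bar h$ are averages of $h$ over $N(z)$. Their difference is therefore at most $\min\{h^*(z),2\sqrt{h^*(z)}\osc(z)\}$ in absolute value. By \eqref{hstar}, the terms outside $\B$ contribute at most $C\eta^3$. Those in $\B$ contribute at most
\[
Ca\eps\Big(\sum\gamma h^*W^2\Big)^{1/2}\sqrt{\En}\le Ca\eps\sqrt{\En}.
\]
Inserting these bounds and \eqref{diss} into \eqref{balance},
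\[
H(\mu P)-H(\mu)\le-c\,\En+Ca\eps\sqrt{\En}+Ca\eta\sqrt{H(\mu)}+C\eta(a^2+\eta^2).
\]
By Young's inequality, the first two terms are at most $-c\En/2+Ca^2\eta$. By \eqref{lsi}, $-c\En/2\le-c'\eta H(\mu)+C\eta^4$. A second use of Young's inequality absorbs the third term and proves \eqref{contract}.
\end{proof}

Since $W(z)^8\le2\sum_i\cosh z_i$, Lemma~\ref{mgf} supplies the moment condition for all $n\ge n_0$, where $n_0$ is computed with $f=\min_if_i$. Iterating \eqref{contract} gives
\begin{equation}\label{iterate}
H(\law(Z_n))\le C(a^2+\eta^2)+C\log(1/\eta)e^{-c\eta(n-n_0)},\qquad n\ge n_0.
\end{equation}
By \eqref{forget}, each $\pi_u$ is a pointwise limit of such laws on the phase $u$, with bounded initial points and $n\to\infty$. Fatou's lemma yields, uniformly in $u$,
\begin{equation}\label{fibre}
H(\pi_u)\le C(a^2+\eta^2),\qquad\sum\pi_uW^8\le C.
\end{equation}

\section{Discussion}

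The Gaussian limit of constant learning-rate quantile SGD depends on $F$ only through its derivative at the quantile. That derivative is necessary for weak convergence and sufficient for convergence in relative entropy. Rational and irrational levels differ only in the set of phases over which the laws $\pi_u$ are averaged.

Some questions remain. We have not made the constants in Theorem~\ref{main} explicit, nor followed their dependence on the level or the dimension. We also do not treat covariates, which \cite{WLWW} does. It would be useful to know whether the rate $\sqrt\eta$ persists in quantile regression, where the lattice structure used here is absent.

\appendices

\section{Proof of Proposition~\ref{stat}}\label{app:stat}

\textbf{Step 1: drift.} For $|t|\le1$ we have $\cosh(y+t)\le(1+t^2)\cosh y+t\sinh y$. So for $0<s\le1/\eta$, the function $U(\theta)=\cosh(s(\theta-\theta^*))$ satisfies
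\begin{equation}\label{drift}
PU(\theta^*+x)\le(1+s^2\eta^2)\cosh(sx)-s\eta\,b(x)\sinh(sx).
\end{equation}
Let $\delta=\min(\tau,1-\tau)/2$ and $s=\delta/(4\eta)$. For large $|x|$ we have $b(x)\tanh(sx)\ge\delta/2$, and the right side is at most $r_0\cosh(sx)$ with $r_0=1-\delta^2/16$. Hence there is $B>0$ with
\begin{equation}\label{lyap}
P^mU\le r_0^mU+B,\qquad m\ge1.
\end{equation}
The same $s,r_0,B$ work for all levels close enough to $\tau$.

\textbf{Step 2: coalescence.} Run two copies of \eqref{sgd} on the same data, from points of the same phase. At each step their gap either stays the same or decreases by $\eta$, and once they meet they stay together. Put
\[
\ell=\eta\min(\tau,1-\tau),\qquad A=(\theta^*-\ell,\theta^*],\qquad \mathcal I=[\theta^*-\eta,\theta^*-\ell].
\]
Then $\P(X_1\in A)\ge\tau-F(\theta^*-\ell)>0$. Suppose that the gap is $\eta$ and the next observation falls in $A$.
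\begin{itemize}
\item If the lower copy is in $\mathcal I$, it moves up and the upper copy moves down, so they meet.
\item If the lower copy is to the left of $\mathcal I$, it moves up. The copies meet or both move up.
\item If the lower copy is to the right of $\mathcal I$, the upper copy moves down. The copies meet or both move down.
\end{itemize}
Every step has length between $\ell$ and $\eta-\ell$, so the lower copy cannot jump over $\mathcal I$. A long enough run of observations in $A$ therefore makes the copies meet, and the length needed is bounded on bounded sets. Applying this to neighboring lattice points gives the following. For every $M$ there are $m\ge1$ and $c_0>0$ such that any two copies of the same phase started in $\{U\le M\}$ meet by time $m$ with probability at least $c_0$.

\textbf{Step 3: the family $\pi_u$.} Following \cite{HM}, take $M=4B/(1-r_0)$ and $\beta=c_0/(4B)$. For $x,y$ of the same phase put
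\[
\varrho(x,y)=(1+\beta\bar U)\ind\{x\ne y\},\qquad\bar U=U(x)+U(y).
\]
Start the copies $\theta_n,\theta_n'$ at $x\neq y$. If $\bar U\ge M$, then \eqref{lyap} gives $\E\varrho(\theta_m,\theta_m')\le1+\beta(1+r_0)\bar U/2$. If $\bar U<M$, then Step~2 and \eqref{lyap} give $\E\varrho(\theta_m,\theta_m')\le1-c_0/2+\beta r_0\bar U$. In both cases $\E\varrho(\theta_m,\theta_m')\le r_1\varrho(x,y)$ for a constant $r_1<1$. Hence
\begin{equation}\label{couple}
\P(\theta_n\ne\theta_n')\le C\{U(x)+U(y)\}e^{-cn}.
\end{equation}
Let $x_n(u)$ be the point of the phase $u-n\eta\tau$ in $[\theta^*,\theta^*+\eta)$. The law $P^{n+1}(x_{n+1}(u),\cdot)$ is a mixture of laws $P^n(y,\cdot)$ with $[y]=[x_n(u)]$ and $|y-\theta^*|\le2\eta$. By \eqref{couple}, $P^n(x_n(u),\cdot)$ converges geometrically in total variation, uniformly in $u$. Call the limit $\pi_u$. It is measurable in $u$, and \eqref{forget} follows from \eqref{couple}. The identity $x_{n+1}(u+\eta\tau)=x_n(u)$ gives $\pi_uP=\pi_{u+\eta\tau}$.

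\textbf{Step 4: stationary distributions.} If $\nu$ is invariant under the rotation, then $\int\pi_u\nu(du)$ is stationary. Conversely, let $\Pi$ be stationary. The law $\nu$ of its phase is invariant, so \eqref{forget} gives
\[
\dTV\Big(\Pi,\int\pi_u\,\nu(du)\Big)\le\int\min\{1,Ce^{C|x-\theta^*|}e^{-cn}\}\,\Pi(dx)\to0.
\]
The only invariant probability on a finite orbit is the uniform one. For an irrational rotation, the only invariant probability is the uniform one on the circle. This proves (a) and (b).

For (c), let $\Pi_j$ and $P_j$ be the chosen law and the kernel at level $\tau_j$. For large $j$, \eqref{lyap} gives $\int\min(U,k)\,d\Pi_j\le\int\min(r_0^mU+B,k)\,d\Pi_j$. Letting $m\to\infty$ and then $k\to\infty$ shows that $\int U\,d\Pi_j\le B$, so $(\Pi_j)$ is tight. Let $\Pi$ be a subsequential limit. Its phase is invariant under rotation by $\eta\tau$, and hence uniform. In particular $\Pi$ has no atoms. For bounded Lipschitz $w$, the functions $P_jw$ converge uniformly to
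\[
Pw(x)=F(x)w(x+\eta\tau-\eta)+(1-F(x))w(x+\eta\tau),
\]
which is continuous outside a countable set. Therefore $\int Pw\,d\Pi=\int w\,d\Pi$, and $\Pi$ is the law in (b). The whole sequence thus converges weakly. The distribution functions converge uniformly because the limit is continuous. \qed

\section{Proof of Lemma~\ref{mgf}}

Let $f_0=f/(1+\delta)$. Choose $\bar f<f$ and $t\in(0,1)$ with $(1-t)\bar f>f_0$. By Assumption~\ref{A1} and the monotonicity of $F$, there is $r\in(0,1]$ with $\sgn(x)b(x)\ge\bar f\min(|x|,r)$ for all $x$. Put $A=r/\eps$ and $U=\cosh z$. We have $|\sinh z|=U-e^{-|z|}$, $|z|e^{-|z|}\le U$ and $0\le\log U\le|z|$. So \eqref{drift} with $s=1/\eps$ gives
\[
\E[\cosh Z_{n+1}\mid Z_n=z]\le(1+C\eta)U-\bar f\eta\,U\min(\log U,A).
\]
Let $U_n=\cosh Z_n$ and $m_n=\log\E U_n$. The event $\{U_n\ge t\,\E U_n\}$ contributes at least $(1-t)\E U_n$ to $\E U_n$. Hence
\[
\E[U_n\min(\log U_n,A)]\ge(1-t)\{\min(m_n,A)-\log(1/t)\}\,\E U_n,
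\]
and so
\[
m_{n+1}\le m_n+C\eta-(1-t)\bar f\eta\min(m_n,A).
\]
It follows that there is a constant $K\ge e$ such that, for small $\eta$,
\[
m_n\ge K\quad\Longrightarrow\quad m_{n+1}\le m_n-f_0\eta\min(m_n,A).
\]
Since $m_0\le|\theta_0-\theta^*|/\eps$, we have $m_n\le A$ after at most $|\theta_0-\theta^*|/(f_0r\eta)+1$ steps. We have $m_n\le K$ after at most $\log(A/K)/(f_0\eta)+1$ further steps. As $\log(A/K)\le\frac12\log(1/\eta)-1$, the total is at most $n_0$ with $C_0=1/(f_0r)$. From then on $m_n\le K+C\eta$. \qed

\section{Proofs of Theorem~\ref{main}, Corollary~\ref{BE} and Remark~\ref{rates}}\label{app:main}

We work in the setting of Section~\ref{sec:key}, with $\omega$ the largest of the $d$ marginal quantities $\omega(\eta)$. We show that $g=\varphi$ is approximately invariant with error $a=\eps+\omega$. Condition (G1) is trivial, and (G2) follows from Poisson summation.

For $A\subset\{1,\ldots,d\}$ put $G_A(z)=\E\prod_{i\in A}I_i(z)$ and $\Delta_A=\prod_{i\in A}\Delta_i$. The operator $T$ is the expectation of the product over $i$ of the operators $w\mapsto w+\Delta_i(I_iw)$. Since $I_i$ depends on $z$ only through $z_i$, expanding the product gives $Tw=\sum_A\Delta_A(G_Aw)$. With $\tilde G_A=G_A-G_A(0)$, this reads
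\begin{equation}\label{split}
T\varphi(z)=\E\varphi(z+\eps I(0))+\sum_{A\ne\emptyset}\Delta_A(\tilde G_A\varphi)(z).
\end{equation}

\emph{The smooth part.} We have $\E I(0)=\tau$ and $\tilde G_{\{i\}}(z)=\eps f_iz_i+\rho_i(\eps z_i)$. By Taylor's formula,
\[
\E\varphi(z+\eps I(0))-\varphi(z+\eps\tau)+\sum_i\eps f_i\Delta_i(z_i\varphi)
=\eps^2\Big\{\frac12\sum_{i,j}\Sigma_{ij}\partial_{ij}\varphi+\sum_if_i\partial_i(z_i\varphi)\Big\}+\mathcal O(\eps^3\varphi W).
\]
The braces vanish because $\Psi V+V\Psi=\Sigma$. We take the left side as $J_0$.

\emph{The marginal remainders.} By the definition of $\omega$, we have $|\rho_i(\eps z_i)|\le\omega\eps(1+z_i^2)$. So $\rho_i(\eps z_i)\varphi$ can be included in $J_i$. For $d=1$ this completes the proof of (G3).

\emph{Terms with $|A|\ge2$.} Choose distinct $i,j\in A$. Comparing events gives
\[
|\tilde G_A(z)|\le\sum_k|b_k(\eps z_k)|\le C\eps|z|,\qquad
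0\le\Delta_jG_A\le\Delta_jG_{\{j\}}\le f_j\eps^2+C\omega\eps(1+z_j^2).
\]
Since $\Delta_j(\tilde G_A\varphi)=\tilde G_A\Delta_j\varphi+\varphi(\cdot+\eps e_j)\Delta_jG_A$, we obtain
\[
|\Delta_{A\setminus\{i\}}(\tilde G_A\varphi)|\le Ca\eps(1+|z|^2)e^{C\eps|z|}\varphi\le Ca\eps\varphi W.
\]
We include this function in $J_i$. All terms of \eqref{split} are now accounted for, so (G3) holds.

Let $\gamma_u$ be the restriction of $\eps^d\varphi$ to a phase $u$, and let $m_u=1+\mathcal O(\eta^3)$ be its total mass. For a law $\mu$ on $u$,
\[
D(\mu\|\N_u)=H(\mu)+1-m_u+\log m_u=H(\mu)+\mathcal O(\eta^3).
\]
So \eqref{iterate} gives \eqref{KLn}. Let $\nu$ be the uniform law on the phases contained in $\Lambda$. Then $\Pi_\eta=\int\pi_u\,\nu(du)$ and $\N_\Lambda=\int\gamma_u\,\nu(du)/\int m_u\,\nu(du)$. Distinct phases are disjoint, so
\begin{equation}\label{average}
D(\Pi_\eta\|\N_\Lambda)=\int H(\pi_u)\,\nu(du)+\mathcal O(\eta^3).
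\end{equation}
Now \eqref{fibre} gives \eqref{KLstat}. This proves Theorem~\ref{main}.

Corollary~\ref{BE} follows from Pinsker's inequality $2\dTV^2\le D$ and the Riemann sum bound $\dK(\N_L,\N_\R)\le C\eps$ for $L=\Lambda$ or $L=L_n$.

For Remark~\ref{rates}, let $\rho(x)=|x|^{1+\beta}$ near $0$ and let $Z$ have the standardized law $\Pi_\eta$. Stationarity gives $\E b(\eps Z)=0$. By the CLT just proved and the moment bound in \eqref{fibre},
\[
f\,\E Z=-\eps^{-1}\E\rho(\eps Z)=-\eps^\beta\Big(\int|z|^{1+\beta}\varphi(z)\,dz+o(1)\Big).
\]
On the other hand, \eqref{weighted}, \eqref{average} and Poisson summation give $|\E Z|^2\le C\{D(\Pi_\eta\|\N_\Lambda)+\eta^3\}$. Hence $D(\Pi_\eta\|\N_\Lambda)\ge c\eta^\beta$. \qed

\section{Proof of Theorem~\ref{iff}}

Every stationary distribution is a mixture of the $\pi_u$. Sufficiency therefore follows from \eqref{fibre} with $g=\varphi$, as in the proof of Corollary~\ref{BE}.

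For necessity, let $Z=(\theta_\infty-\theta^*)/\eps$, let $\varphi$ be the density of $\N(0,\sigma^2)$, and put $f=v/(2\sigma^2)$. The function $b_\eps(z)=b(\eps z)/\eps$ is nondecreasing, negative for $z<0$, and nonnegative for $z\ge0$. Given $Z$, the next increment of the standardized chain is at most $\eps$ in size. It has mean $-\eps^2b_\eps(Z)$ and second moment $\eps^2\{v+(1-2\tau)\eps b_\eps(Z)\}$. Let $w\in C_c^\infty(\R)$. Stationarity and Taylor's formula, applied to a primitive of $w$, give
\begin{equation}\label{stein}
\E[b_\eps(Z)w(Z)]=\tfrac12\E\big[\{v+(1-2\tau)\eps b_\eps(Z)\}w'(Z)\big]+\mathcal O(\eps).
\end{equation}
Since $|\eps b_\eps|\le1$, the right side is bounded. For $K>0$, take a nonzero $w\ge0$ supported in $(K,K+1)$. Then $b_\eps(K)\E w(Z)$ is bounded and $\E w(Z)\to\int w\varphi>0$. So $b_\eps(K)$ stays bounded as $\eps\to0$. The same argument applies to $b_\eps(-K)$.

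By Helly's theorem, every sequence $\eps\to0$ has a subsequence along which $b_\eps$ converges to a finite nondecreasing function $b_0$ at the continuity points of $b_0$. By monotonicity, $b_\eps(z_\eps)\to b_0(z)$ whenever $z_\eps\to z$ and $z$ is such a point. The extended continuous mapping theorem lets us pass to the limit in \eqref{stein}:
\[
\int b_0w\varphi=\frac v2\int w'\varphi=\int fz\,w(z)\varphi(z)\,dz.
\]
Thus $b_0(z)=fz$ almost everywhere, and then everywhere by monotonicity. The limit does not depend on the subsequence, so $b_\eps(\pm1)\to\pm f$. In other words, $F(\theta^*\pm\eps)=\tau\pm f\eps+o(\eps)$. This gives $F(\theta^*)=\tau$ and $F'(\theta^*)=f$. \qed

\section{Proofs of Theorem~\ref{exact} and Corollary~\ref{cover}}\label{app:exact}

Here $d=1$, $\Delta=\Delta_1$, and $\varphi$ is the density of $\N(0,\sigma^2)$.

\textbf{Step 1: a better reference density.} Put
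\[
\psi(z)=\sigma^{-1}Q_3(z/\sigma),\qquad g=\varphi\,\{1+\tfrac12\sin(2\eps\psi)\}.
\]
We show that $g$ is approximately invariant with error $a=o(\eps)$. Condition (G1) is clear. Since $\psi$ is odd, $\int g=1$. Also $\int|g^{(6)}|\le C$, so Poisson summation gives (G2).

The function $\eps^{-2}(g-\varphi-\eps\varphi\psi)$ and its first four derivatives are bounded by $\varphi$ times a fixed polynomial. Let $\rho_2(x)=b(x)-fx-f'x^2/2$ and $J_1(z)=\rho_2(\eps z)g(z)$. The ratio $\rho_2(x)/x^2$ is bounded and tends to $0$ at $0$, so $\sup|J_1|/(\varphi W)=o(\eps^2)$. From $Tg=g+\Delta\{(\tau+b(\eps z))g\}$ and Taylor's formula,
\begin{align*}
Tg(z)-g(z+\eps\tau)-\Delta J_1
&=(1-\tau)g(z)+\tau g(z+\eps)-g(z+\eps\tau)+\eps f\Delta(zg)+\tfrac12\eps^2f'\Delta(z^2g)\\
&=\eps^2(\mathcal Fg)'+\eps^3(\mathcal Gg)'+\mathcal O(\eps^4\varphi W),
\end{align*}
where
\[
\mathcal Fg=\frac v2g'+fzg,\qquad
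\mathcal Gg=\frac{v(1+\tau)}6g''+\frac f2(zg)'+\frac{f'}2z^2g.
\]
We have $\mathcal F\varphi=0$, and therefore
\[
\mathcal F(\varphi\psi)+\mathcal G\varphi=\frac v2\varphi\psi'-\frac{v(1-2\tau)}{12}\varphi''+\frac{f'}2z^2\varphi.
\]
This vanishes, because $\psi'=(1-2\tau)\varphi''/(6\varphi)-f'z^2/v$. The terms of order $\eps^2$ and $\eps^3$ thus cancel, and (G3) holds with $a=o(\eps)$.

Let $\mu$ be any $\pi_u$, or $\law(Z_n)$ with $n\ge n_1$, and let $L$ be its phase. All estimates below are uniform over these laws. By \eqref{iterate} and \eqref{fibre}, $H(\mu)=o(\eta)$ for the present $g$. Then \eqref{weighted} gives the local expansion
\begin{equation}\label{local}
\sum_{z\in L}\big|\mu(z)-\eps\varphi(z)\{1+\eps\psi(z)\}\big|\,W(z)=o(\eps).
\end{equation}

\textbf{Step 2: relative entropy and total variation.} On all of $\R$ we have $\log(g/\varphi)=\eps\psi-\eps^2\psi^2/2+\mathcal O(\eps^3|\psi|^3)$. For any polynomial $w$, Poisson summation gives $\eps\sum_Lw\varphi=\int w\varphi+\mathcal O(\eta^3)$. So \eqref{local} yields
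\[
\sum\mu\log\frac{\mu}{\eps\varphi}=H(\mu)+\mathcal O(\eta^3)+\sum\mu\log\frac g\varphi=\frac\eta2\int\psi^2\varphi+o(\eta).
\]
Write $18\,Q_3(t)=(1-2\tau-\lambda)(t^3-3t)-3\lambda t$. By the orthogonality of Hermite polynomials,
\[
\frac12\int\psi^2\varphi=\frac{6(1-2\tau-\lambda)^2+9\lambda^2}{648\,\sigma^2}=\kappa.
\]
Likewise \eqref{local} gives $\sum|\mu-\eps\varphi|=\eps\int|\psi|\varphi+o(\eps)$. This proves \eqref{exKL} and \eqref{exTV} on a single phase. Averaging over phases, as in \eqref{average}, proves them for $\Pi_\eta$.

\textbf{Step 3: Kolmogorov distance.} Write $L=z_0+\eps\Z$ and $\mathsf s(y)=\frac12-y+\lfloor y\rfloor$. If $x_L$ is the largest point of $L$ not exceeding $x$, then $x_L+\eps/2=x+\eps\,\mathsf s((x-z_0)/\eps)$. By \eqref{local} and the midpoint rule,
\[
\mu(-\infty,x]=\int_{-\infty}^{x_L+\eps/2}\varphi(1+\eps\psi)+o(\eps).
\]
Hence, uniformly in $t$,
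\begin{equation}\label{cdf}
\mu(-\infty,\sigma t]=\Phi(t)+\frac\eps\sigma\Phi'(t)\Big\{Q_2(t)+\mathsf s\Big(\frac{\sigma t-z_0}\eps\Big)\Big\}+o(\eps).
\end{equation}
The sawtooth term is the one familiar from Esseen's expansion for lattice sums \cite{Esseen}. Its average over $q$ equally spaced phases is $q^{-1}\sum_{j=0}^{q-1}\mathsf s(y+j/q)=\mathsf s(qy)/q$, and its average over all phases is $0$. As $t$ crosses any interval of length $\eps/\sigma$, the first average takes every value in $(-1/(2q),1/(2q)]$. Taking the supremum over $t$ gives \eqref{exK}. For $\law(Z_n)$ there is only one phase, so $q$ is replaced by $1$. This proves Theorem~\ref{exact}.

\textbf{Step 4: coverage.} Under Assumption~\ref{A2}, replace $t$ by $t-\eps\zeta/\sigma$ in \eqref{cdf} and average over $\zeta$. The sawtooth has mean zero over a period, so
\[
\P(Z_n+\eps\zeta\le\sigma t)=\Phi(t)+\frac\eps\sigma\Phi'(t)Q_2(t)+o(\eps).
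\]
Since $Q_2$ is even,
\[
\sup_{t\ge0}\big|\P(|Z_n+\eps\zeta|\le\sigma t)-\{2\Phi(t)-1\}\big|=o(\eps).
\]
Under Assumption~\ref{A1} alone, Corollary~\ref{BE} bounds this supremum by $C(\eps+\omega(\eta))$. On $\{|\hat f/f-1|\le s\}$, the event $\{\theta^*\in\mathrm{CI}\}$ lies between the two events $\{|Z_n+\eps\zeta|\le\sigma\Phi^{-1}(1-\alpha/2)/\sqrt{1\pm s}\}$. Corollary~\ref{cover} follows. \qed

\section{Proof of Proposition~\ref{burn}}

The first claim follows from \eqref{KLn}, used with $\delta/2$, and Pinsker's inequality.

For the second, let $\theta_0>\theta^*$; the other case is symmetric. Put $\bar f=(1+\delta)f$, and choose $y_0\in(0,\theta_0-\theta^*]$ such that $b(x)\le\bar fx$ on $[0,y_0]$. Define
\[
y_n=y_0(1-\bar f\eta)^n,\qquad Y_n=y_n-(\theta_n-\theta^*).
\]
Then $Y_0\le0$ and $|Y_{n+1}-Y_n|\le C\eta$. On $\{Y_n>0\}$, the monotonicity of $b$ gives
\[
\E[Y_{n+1}-Y_n\mid\theta_n]=\eta\{b(\theta_n-\theta^*)-\bar fy_n\}\le0.
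\]
From $(y+t)_+^2\le y_+^2+2y_+t+t^2$ we get $\E(Y_n)_+^2\le Cn\eta^2$. For $n\le(1-\delta)n_*$ this is $\mathcal O(\eta\log(1/\eta))$, while $y_n\ge c\eta^{(1-\delta^2)/2}$. So $Z_n\ge\{y_n-(Y_n)_+\}/\eps\to\infty$ in probability. The standardized laws $\N_{L_n}$ are tight, and hence the total variation distance tends to $1$. \qed

\section{The Joint CLT}\label{app:joint}

Consider the $d$-dimensional recursion of Section~\ref{sec:key}, with arbitrary levels $\tau\in(0,1)^d$. Put $L_n=\theta_0+n\eta\tau+\eta\Z^d$, and let $\Lambda$ be the closure of $\theta_0+\eta(\Z^d+\Z\tau)$. Both are cosets of closed subgroups of $\R^d$. For such a coset $L$, let $\N_L$ be the probability measure whose density with respect to Haar measure on $L$ is proportional to the density of $\N(\theta^*,\eta V)$. Recall that
\[
V_{ij}=\frac{\P(X^{(i)}\le\theta_i^*,\,X^{(j)}\le\theta_j^*)-\tau_i\tau_j}{f_i+f_j}.
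\]

\begin{theorem}[Joint entropic CLT]
Suppose that every marginal satisfies Assumption~\ref{A1} and that \eqref{gen} holds. Then $\Lambda$ carries exactly one stationary distribution $\Pi_\eta$. The bounds \eqref{KLstat} and \eqref{KLn} hold, with $\omega(\eta)$ the largest of its $d$ marginal versions and with $f=\min_if_i$ in $n_0$.
\end{theorem}

\begin{proof}
Each coordinate is a univariate chain. A union bound over coordinates gives \eqref{couple} for initial points that agree modulo $\eta\Z^d$, with $U$ replaced by the sum of its marginal versions. The construction of $\pi_u$, the bound \eqref{forget} and the description of the stationary distributions as mixtures used only \eqref{couple}. They therefore hold with phases in the torus $\R^d/\eta\Z^d$. On the closure of an orbit of a rotation, Haar measure is the only invariant probability. This gives existence and uniqueness on $\Lambda$. The two bounds were proved in dimension $d$ in Section~\ref{sec:key} and Appendix~\ref{app:main}.
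\end{proof}

The matrix $V$ was identified in \cite{WLCW}, where weak convergence is shown for rational levels and a bounded joint density that is $C^2$ and positive near $\theta^*$. In that case $S=\{0,1\}^d$, so \eqref{gen} holds. It also holds when one scalar stream is used at $d$ distinct levels, although there is then no joint density. Indeed, $S$ is then a chain of $d+1$ vectors whose consecutive differences are the unit vectors.

\end{document}
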